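# How Many Markdowns Does Demand Learning Need? Tight Regret Bounds for Parametric Markdown Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who learns a parametric demand function over $T$ rounds, may never raise the price, and may lower it at most $M$ times. For families of markdown dimension $d\ge1$, Jia, Li and Ravi ([5]) gave a policy whose regret exponent approaches the optimal value $d/(d+1)$ as its number of phases tends to infinity. We determine the optimal regret over smooth families for every budget $M\ge d+1$, up to a factor independent of both $T$ and $M$. For $d\ge2$, just $d+2$ markdowns attain the optimal exponent, and $d+1$ do not. From there on, the optimal regret is $\Theta\big(T^{d/(d+1)}(\log^{(k)}T)^{1/(d+1)}\big)$, where $\log^{(k)}$ is the logarithm iterated $k=\lfloor (M-2)/d\rfloor$ times. For $d=1$, no fixed budget attains the optimal exponent: the regret is $\Theta(T^{M/(2M-1)})$ for fixed $M$, and we also find its order when $M$ grows with $T$.

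## 1 Introduction

A retailer with a new product must experiment with prices to learn its demand. Customers resent increases, so these experiments are often confined to markdowns. Each markdown also has to be announced and implemented, and a selling season usually has room for only a few.

Jia, Li and Ravi ([5]) studied the first restriction for parametric demand. They classify a family by its *markdown dimension* $d$ and its *sensitivity* $s$. Degree-$d$ polynomials have dimension $d$, and $s=2$ is the usual case of a nondegenerate revenue maximum. Their main result (Theorem 3 in [5]) is a policy with $m$ phases, and up to $m(d+1)$ markdowns, whose regret is $\tilde O(T^{\rho})$, where

$$\rho=\rho(m,s,d)=\frac{1+dS}{1+(d+s/2)S},\qquad S=\sum_{i=0}^{m-1}(s/2)^i .$$

This exponent exceeds $2d/(2d+s)$ for every finite $m$. For $s=2$ they take $m=\log T$, obtain $\tilde O(T^{d/(d+1)})$, and prove an $\Omega(T^{d/(d+1)})$ lower bound. Their near-optimal guarantee therefore uses more and more markdowns as the horizon grows, which raises our first question.

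> Q1) Can a fixed number of markdowns achieve the optimal exponent?

The lower bound of [5] does not involve the number of markdowns, so it cannot tell a seller what one more would be worth.

> Q2) What is the optimal regret for each markdown budget, including logarithmic factors?

### 1.1 Our Contributions.

As in [5], "tight" refers to an upper bound for every family of a given dimension and a matching lower bound for one such family.

1. **The Optimal Exponent with Few Markdowns.** For $(d,s)\ne(1,2)$, two phases, or $2d+1$ markdowns, give regret $\tilde O(T^{2d/(2d+s)})$. This improves Theorem 3 of [5] by a polynomial factor for every fixed $m\ge2$. For smooth families with $s=2$ and $d\ge2$, the least sufficient budget is exactly $d+2$.

2. **An Iterated-Logarithm Law.** For those smooth families, each further $d$ markdowns iterate the remaining logarithm once more. We prove a matching lower bound for every budget. It covers randomized policies that choose the times and sizes of their markdowns adaptively.

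3. **Dimension One Needs the Most Markdowns.** For $(d,s)=(1,2)$, we obtain the exponent $\rho(m,2,1)$ with $m+1$ markdowns in place of $2m$, and show that this is optimal. The answer to Q1 is negative in this case only.

4. **General Sensitivity.** For every $(d,s)\neq(1,2)$, $\Theta(\log^*T)$ markdowns are necessary and sufficient to come within a constant factor of the optimal regret with an unlimited budget.

| Dimension | Budget | Upper bound of [5] | This work |
|---|---|---|---|
| $d=1$ | $M\ge2$ | $\tilde O\big(T^{\frac{m+1}{2m+1}}\big)$ | $\Theta\big(T^{\frac{\mu}{2\mu-1}}\sqrt{\mu+\mu^3/\ln T}\big)$ |
| $d\ge2$ | $M=d+1$ | $\tilde O\big(T^{\frac{d+1}{d+2}}\big)$ | $\Theta\big(T^{\frac{d+1}{d+2}}\big)$ |
| $d\ge2$, smooth | $M\ge d+2$ | $\tilde O\big(T^{\frac{md+1}{m(d+1)+1}}\big)$ | $\Theta\big(T^{\frac d{d+1}}(\log^{(k)}T)^{\frac1{d+1}}\big)$ |

Table 1: The case $s=2$, with $m=\lfloor M/(d+1)\rfloor$, $\mu=\min\{M,\ln T\}$ and $k=\lfloor(M-2)/d\rfloor$. Smoothness is not needed when $M\equiv1\pmod d$.

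### 1.2 Related Work

The closest work is [5]. Its extended version [6] calls the dimension the *crossing number* and has the same $\tilde\Theta(T^{d/(d+1)})$ rate. For Lipschitz unimodal revenue, [2] and [4] proved a $\tilde\Theta(T^{3/4})$ rate. Salem, Gupta and Kamble ([9]) obtained $\tilde O(\sqrt T)$ regret with monotone actions for smooth convex costs under a Polyak–Łojasiewicz condition. Two ideas that we use appear there: a slope estimate certifies a safe step, and the gap between sample points should adapt to the signal.

Budgets on price changes have been studied without monotonicity. For a finite set of demand curves, Cheung, Simchi-Levi and Wang ([3]) obtained $O(\log^{(m)}T)$ regret with $m$ changes. We borrow their idea of raising the confidence level exponentially from phase to phase. Perakis and Singhvi ([8]) obtained $\tilde O(\sqrt T)$ regret with $O(\log\log T)$ changes in a nonparametric model. For finitely many arms, Simchi-Levi and Xu ([10]) found that regret falls in steps as the switching budget grows. Like them, we start each phase with the last action of the previous one.

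Our lower bounds build on the uninformative prices of [1], the relation between information and price dispersion in [7], and the curves with order-$d$ contact at the highest price in [5].

## 2 Model and Assumptions

We describe a price $p$ by its *discount* $x=1-p\in[0,\bar x]$, where $0<\bar x\le1$. The demand function belongs to a known family $\mathcal F=\{D_\theta:\theta\in\Theta\}$. The revenue function is $R_\theta(x)=(1-x)D_\theta(x)$, and $x^*(\theta)$ is its largest maximizer.

In round $t$, a possibly randomized policy posts $x_t$ and observes a fresh random demand $Y_t$ with mean $D_\theta(x_t)$. It must satisfy $x_1\le\dots\le x_T$. A *markdown* is an index $t$ with $x_{t+1}>x_t$.

**Definition 1** (Regret with a Budget). Let $\mathrm{Reg}_M(T,\mathcal F)$ be the infimum, over policies that always make at most $M$ markdowns, of
$$\sup_{\theta\in\Theta}\ \mathbb E_\theta\sum_{t=1}^T\big(R_\theta(x^*(\theta))-R_\theta(x_t)\big).$$

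Put $\log^{(0)}T=T$ and $\log^{(k+1)}T=\max\{1,\ln\log^{(k)}T\}$. Let $\log^*T$ be the least $k$ with $\log^{(k)}T=1$. The positive constants $c,C$, and those in asymptotic notation, may depend on the family and the noise bound, but **not on $T$, $M$ or $k$**. We always assume that $T$ exceeds such a constant. We write $x^*$ for the true optimal discount.

### 2.1 Basic Assumptions

We adopt the assumptions of [5].

**Assumption 1** (Noise). The demand distributions have uniformly bounded subgaussian norm.

**Assumption 2** (Parametrization). The set $\Theta$ is compact in a Euclidean space, $D_\theta(x)$ is twice continuously differentiable in $(x,\theta)$, and $x^*(\cdot)$ is Lipschitz.

**Assumption 3** (Sensitivity). For an even $s\ge2$, the derivatives of $R_\theta$ of orders $1,\dots,s-1$ vanish at $x^*(\theta)$, and $R_\theta^{(s)}(x^*(\theta))\le-c$. Moreover, $R^{(s)}_\theta(x)$ is continuous in $(x,\theta)$.

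The continuity is automatic for $s=2$, and is used for general $s$ in Lemma 8 of [5]. For odd $s$, the definition in [5] forces the lowest price to be optimal for every $\theta$, so we lose nothing by omitting that case.

**Lemma 1** (Local Shape). For all $x$, we have $R_\theta(x^*)-R_\theta(x)\le C|x-x^*|^s$. There is a constant $\eta_0>0$ such that $c\le R_\theta'(x)/(x^*-x)^{s-1}\le C$ whenever $0<|x-x^*|\le\eta_0$.

### 2.2 Markdown Dimension

**Definition 2** (Markdown Dimension, [5]). The dimension of $\mathcal F$ is the least $d$ with the following two properties. First, distinct members agree at no more than $d$ discounts. Second, for some parametrization satisfying Assumption 2 and some $g_0\in(0,1]$,
$$\|\theta-\theta'\|\le Cg^{-d}\max_{0\le i\le d}|D_\theta(y_i)-D_{\theta'}(y_i)| \tag{1}$$
whenever $y_0,\dots,y_d$ have minimum gap $g\in(0,g_0]$.

In [5], (1) is required only when the maximum is below a constant. This is equivalent, because $\Theta$ is bounded. We do not restrict the number of coordinates of $\theta$.

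**Definition 3** (Smooth Family). A $d$-dimensional family is *smooth* if $|D_\theta^{(i)}(x)-D_{\theta'}^{(i)}(x)|\le C\|\theta-\theta'\|$ for all $x,\theta,\theta'$ and $0\le i\le d+1$.

Polynomials parametrized by their coefficients are smooth. We use smoothness only in Theorem 3(c).

### 2.3 Warm-up: Linear Versus Quadratic Demand

This subsection is informal. A policy aiming for regret $B$ can afford an initial discount of about $h=\sqrt{B/T}$ and about $B$ initial samples. These reveal the slope of the revenue near the full price to within $1/(h\sqrt B)$.

For quadratic demand and $B=T^{2/3}$, this error is already $h$. A nearby optimum is thus located up to a constant factor, and the remaining question is binary: is the optimum near or far? Confidence in a binary answer can be amplified very quickly.

For linear demand and $B\approx\sqrt T$, the slope error is nearly constant. The policy must work through all the scales between $1$ and $T^{-1/4}$, and it needs new markdowns as it goes.

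### 2.4 Exploration Phases

For $0<g\le g_0$ and $K\ge1$, the routine $\mathrm{Phase}(g,K)$ starts at the current discount $x$, which is initially $0$. It posts each of $x,x+g,\dots,x+dg$ for $\lceil Kg^{-2d}\rceil$ rounds and records the mean demands $\bar Y_0,\dots,\bar Y_d$. It then returns $\hat x=x^*(\hat\theta)$, where the *best fit* $\hat\theta$ minimizes $\max_i|D_{\hat\theta}(x+ig)-\bar Y_i|$ over $\Theta$. A phase uses $d$ markdowns and at most $CKg^{-2d}$ rounds.

In the analysis we let the policy run past round $T$, so that every phase is completed, and we charge only the first $T$ rounds.

**Lemma 2** (Accuracy of a Phase). There is a random variable $\xi\ge1$ with $\mathbb P(\xi>z\mid\text{earlier history})\le Ce^{-cz^2}$ such that
$$\max_i|\bar Y_i-D_\theta(x+ig)|\le\xi g^d/\sqrt K,\qquad|\hat x-x^*|\le\xi/\sqrt K.$$

**Lemma 3** (Regret Decomposition). Suppose a policy explores for $N$ rounds, ends at discount $y$, and then posts $\max\{y,\hat x\}$ forever. With overshoot $V=(y-x^*)_+$, its regret is at most
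$$C\,\mathbb E\big[(x^*)^sN+TV^s+T|\hat x-x^*|^s\big].$$

## 3 One-Dimensional Family

Let $d=1$ and $s=2$. Our policy improves its accuracy by a fixed factor with each markdown. The markdown is small while the estimated optimal discount is comparable to the estimation error, and grows as the evidence strengthens. A phase is expensive only when its accuracy is comparable to $x^*$. We shift the accuracy levels at random, so that this is unlikely for any given $x^*$.

---

**Algorithm 1** Shifted Scales Policy.

1. Let $m$ be the largest integer with $m\le M-1$ and $4m+2\le\log_4T$.
2. Set $\lambda_0=T^{1/(4m+2)}$, $r=\min\{m,\ln\lambda_0\}$, $\lambda=e^{r/m}\lambda_0$ and $w^2=\lambda/(m\sqrt{rT})$.
3. Draw $U$ uniformly from $[0,r]$. Set $\epsilon_j=e^U\lambda^{-j}$, $b_j=g_02^{j-m-2}$ and $\hat x_0=0$.
4. For $j=1,\dots,m$, set $g_j=w+\min\{w(\hat x_{j-1}/\epsilon_{j-1})^2,\ b_j\hat x_{j-1}\}$ and $\hat x_j\leftarrow\mathrm{Phase}(g_j,\epsilon_j^{-2})$.
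5. Post the larger of $\hat x_m$ and the current discount until the end.

---

For $\mu=\min\{M,\ln T\}$, define
$$\psi(T,M)=T^{\frac{\mu}{2\mu-1}}\sqrt{\mu+\mu^3/\ln T}.$$

**Theorem 1** (One-Dimensional Upper Bound). For every $1$-dimensional, $2$-sensitive family and every $M\ge2$, we have $\mathrm{Reg}_M(T,\mathcal F)=O(\psi(T,M))$.

Each factor in $\psi$ is necessary.

**Theorem 2** (One-Dimensional Lower Bound). There is a $1$-dimensional, $2$-sensitive family of linear demand functions with $\mathrm{Reg}_M(T,\mathcal F)=\Omega(\psi(T,M))$ for every $M\ge2$.

**Remark 1.** Regret $\tilde O(\sqrt T)$ therefore requires $\Omega(\log T/\log\log T)$ markdowns. The rate levels off at $\sqrt T\ln T$ once $M$ is of order $\log T$.

## 4 Higher Dimension and Higher Sensitivity

Now let $d\geq1$ and $(d,s)\ne(1,2)$. Fix a small constant $\eta$, and call the parameters in $\Theta_\eta=\{\theta:x^*(\theta)\le\eta\}$ *near*. The first phase finds a spacing $u$ that is both safe and informative if the truth is near.

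Each later phase acts on the previous verdict. After "far", it uses wide gaps and few samples. After "near", it uses narrow gaps, and can afford many samples. A wrong verdict is exponentially unlikely, so in either case the next phase can collect exponentially more information.

---

**Algorithm 2** Near-or-Far Policy, with parameter $k\ge1$ and constants $\eta,\kappa,A$.

1. Decrease $k$ if necessary until $\log^{(k)}T>1$. Set $L_j=\log^{(k+1-j)}T$ for $1\le j\le k+1$, and $h=(L_1/T)^{1/(2d+s)}$.
2. Run $\hat x_1\leftarrow\mathrm{Phase}(h,AL_1)$.
3. Let $\tilde\theta$ be the best fit to this phase within $\Theta_\eta$. Set $u=h+\kappa\,x^*(\tilde\theta)^{s/2}$, or $u=h$ if $\Theta_\eta$ is empty.
4. For $j=2,\dots,k$, set $g_j=hL_j$ if $\hat x_{j-1}>\eta/2$ ("far"), and $g_j=u/L_j$ otherwise ("near"). Run $\hat x_j\leftarrow\mathrm{Phase}(g_j,AL_j)$.
5. Set $g_{k+1}=\eta/(8d)$ if $\hat x_k>\eta/2$ ("far"), and $g_{k+1}=u$ otherwise ("near").
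6. Run $\hat x\leftarrow\mathrm{Phase}(g_{k+1},h^{-2})$.
7. Post the larger of $\hat x$ and the current discount until the end.

*Replacement for step 6 in smooth families with $s=2$.* Make one markdown of size $g_{k+1}$, to a discount $y$, and stay there for $\lceil AL_1h^{-2d}\rceil$ rounds. Compute the best fit $\hat\theta$ to the mean demands at $0,h,\dots,(d-1)h$ (from phase 1) and at $y$. Search over $\Theta$ after "far" and over $\Theta_\eta$ after "near". Set $\hat x=x^*(\hat\theta)$.

---

**Theorem 3** (Upper Bound). Let $\mathcal F$ be $d$-dimensional and $s$-sensitive, with $d\ge1$ and $(d,s)\ne(1,2)$.

(a) If $M\ge d+1$, then $\mathrm{Reg}_M(T,\mathcal F)=O\big(T^{\frac{2d+2}{2d+2+s}}\big)$.

(b) If $k\ge1$ and $M\ge(k+1)d+1$, then
$$\mathrm{Reg}_M(T,\mathcal F)=O\Big(T^{\frac{2d}{2d+s}}\big(\log^{(k)}T\big)^{\frac s{2d+s}}\Big).$$

(c) If $\mathcal F$ is smooth and $s=2$, the bound in (b) already holds for $M\ge kd+2$.

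For $s=2$, parts (a) and (c) are tight at every budget.

**Theorem 4** (Lower Bound for $d\ge2$). For each $d\ge2$, there is a smooth, $d$-dimensional, $2$-sensitive family of polynomial demand functions, all decreasing in price, such that $\mathrm{Reg}_{d+1}(T,\mathcal F)=\Omega(T^{\frac{d+1}{d+2}})$ and, for every $M\ge d+2$,
$$\mathrm{Reg}_M(T,\mathcal F)=\Omega\Big(T^{\frac d{d+1}}\big(\log^{(k)}T\big)^{\frac1{d+1}}\Big),\qquad k=\Big\lfloor\frac{M-2}d\Big\rfloor.$$

An iterated logarithm is unavoidable at every sensitivity.

**Theorem 5** (Lower Bound for General $s$). For each $d\ge1$ and even $s\ge2$, there is a $d$-dimensional, $s$-sensitive family with $\mathrm{Reg}_M(T,\mathcal F)=\Omega\big(T^{\frac{2d}{2d+s}}(\log^{(M)}T)^{\frac s{2d+s}}\big)$ for every $M\ge1$.

**Remark 2.** For the family of Theorem 4, regret $O(T^{d/(d+1)})$ requires $d\log^*T-O(1)$ markdowns, and $d\log^*T+2$ suffice.

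**Remark 3.** Two gaps remain. For $s>2$, the depths of the logarithms in Theorems 3 and 5 differ by a factor of about $d$. For non-smooth families with $s=2$, our bounds match when $M\equiv1\pmod d$, and otherwise the upper bound needs up to $d-1$ extra markdowns. As in [5], the policies know $d$, and the constants are not optimized in $d$.

## References

[1] J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research* 60(4), 2012.

[2] N. Chen. Multi-armed bandit requiring monotone arm sequences. *NeurIPS*, 2021.

[3] W. C. Cheung, D. Simchi-Levi and H. Wang. Dynamic pricing and demand learning with limited price experimentation. *Operations Research* 65(6), 2017.

[4] S. Jia, A. Li and R. Ravi. Markdown pricing under unknown demand. Working paper, 2021.

[5] S. Jia, A. Li and R. Ravi. Dynamic pricing with monotonicity constraint under unknown parametric demand model. *NeurIPS*, 2022.

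[6] S. Jia, A. Li and R. Ravi. Markdown pricing under an unknown parametric demand model. arXiv:2312.15286.

[7] N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5), 2014.

[8] G. Perakis and D. Singhvi. Dynamic pricing with unknown nonparametric demand and limited price changes. *Operations Research* 72(6), 2024.

[9] J. Salem, S. Gupta and V. Kamble. Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287.

[10] D. Simchi-Levi and Y. Xu. Phase transitions and cyclic phenomena in bandits with switching constraints. *NeurIPS*, 2019.

# A Omitted Proofs in Section 2

**Proof of Lemma 1.** By compactness, $R^{(s)}$ is bounded and uniformly continuous. Hence it lies in some interval $[-C,-c]$ within a fixed distance $\eta_0$ of $x^*$. Apply Taylor's theorem at $x^*$ to $R_\theta$ and $R'_\theta$, recalling that $s-1$ is odd. $\square$

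**Proof of Lemma 2.** Let $e=\max_i|\bar Y_i-D_\theta(x+ig)|$. The best fit differs from $D_\theta$ by at most $2e$ at the sampled discounts. By (1) and the Lipschitz property of $x^*$, we get $|\hat x-x^*|\le C'g^{-d}e$ for a constant $C'\ge1$. Take $\xi=\max\{1,C'\sqrt Kg^{-d}e\}$. Its tail bound follows from Hoeffding's inequality and a union bound over the $d+1$ means. $\square$

**Proof of Lemma 3.** During exploration $0\le x_t\le y$, so $|x_t-x^*|\le\max\{x^*,V\}$. Afterwards, $|\max\{y,\hat x\}-x^*|\le\max\{V,|\hat x-x^*|\}$. Apply Lemma 1. $\square$

# B Proofs of Upper Bounds

We write $\xi_j$ for the variable of Lemma 2 in phase $j$. All its moments are bounded by constants.

## B.1 One-Dimensional Family

**Proof of Theorem 1.** The policy makes at most $m+1\le M$ markdowns. We have $\lambda\ge4$, $1\le r\le\ln\lambda$, $\sum_jb_j\le1/2$ and $(mw)^2\le CT^{-1/3}\ln T$. So for large $T$, every phase has $g_j\le g_0$ and $\epsilon_j\le1$, and the total discount is at most $mw+\bar x/2\le\bar x$.

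Set $\xi_0=1$. Since $\epsilon_0\ge1$, we have $|\hat x_j-x^*|\le\epsilon_j\xi_j$ for all $j\ge0$. We bound the three terms in Lemma 3.

*Overshoot.* Either $\hat x_{j-1}\le2x^*$ or $\hat x_{j-1}\le2\epsilon_{j-1}\xi_{j-1}$. Hence $g_j\le w+4w\xi_{j-1}^2+2b_jx^*$. Summing gives $V\le5w\sum_j\xi_{j-1}^2$, so $\mathbb EV^2\le Cm^2w^2$.

*Exploration.* We may assume $x^*>0$. Put $v_j=x^*/\epsilon_{j-1}$. Up to a constant, phase $j$ contributes
$$H_j=(x^*)^2\epsilon_j^{-2}g_j^{-2}=\lambda^2v_j^2g_j^{-2}\le\lambda^2w^{-2}v_j^2.$$
If $\xi_{j-1}\le v_j/2$, then $\hat x_{j-1}\ge x^*/2$ and $g_j\ge\min\{wv_j^2/4,\,b_jx^*/2\}$. In that case
$$H_j\le16\lambda^2w^{-2}v_j^{-2}+4(b_j\epsilon_j)^{-2}.$$
Given $U$, the opposite case has probability at most $Cv_j^{-4}$. Therefore
$$\mathbb E[H_j\mid U]\le C\lambda^2w^{-2}\min\{v_j^2,v_j^{-2}\}+4(b_j\epsilon_j)^{-2}.$$
The variables $\ln v_j=\ln x^*+(j-1)\ln\lambda-U$ are uniform on non-overlapping intervals of length $r$. Thus
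$$\sum_j\mathbb E\min\{v_j^2,v_j^{-2}\}\le\frac1r\int_{\mathbb R}e^{-2|z|}\,dz=\frac1r.$$
Also $\sum_j(b_j\epsilon_j)^{-2}\le C\lambda^{2m}\sum_j(2/\lambda)^{2(m-j)}\le C\lambda^{2m}$.

*Total.* The final estimate has mean squared error at most $Ce^{2r}\lambda^{-2m}$. The regret is therefore at most
$$C\Big(Tm^2w^2+\frac{\lambda^2}{rw^2}+\lambda^{2m}+Te^{2r}\lambda^{-2m}\Big).$$
Write $T_1=T^{(m+1)/(2m+1)}$. The first two terms both equal $m\lambda\sqrt{T/r}\le e\,mT_1/\sqrt r$. The third is $e^{2r}\lambda_0^{2m}\le\lambda_0^{2m+2}=T_1$, and the fourth equals $T_1$. Finally, $m^2/r=\Theta(m+m^3/\ln T)$.

This proves the theorem when $m=M-1$. Otherwise $m=\Theta(\ln T)$, and both our bound and $\psi(T,M)$ are $\Theta(\sqrt T\ln T)$. $\square$

## B.2 Higher Dimension and Higher Sensitivity

We take $\eta\le\min\{\eta_0,g_0,\bar x,1/2\}$, and decrease it further as the next two lemmas require. The first lemma is where $(d,s)\ne(1,2)$ matters.

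**Lemma 4** (Two Prices Determine the Scale). Let $\eta$ be a sufficiently small constant, $h\le\eta$ and $\zeta\ge1$. If $\theta,\theta'\in\Theta_\eta$ and $|D_\theta-D_{\theta'}|\le\zeta h^d$ at both $0$ and $h$, then
$$x^*(\theta)\le C\big(x^*(\theta')+\zeta h^{2/s}\big).$$

*Proof.* Write $a=x^*(\theta)$ and $b=x^*(\theta')$. We may assume $a\ge2b$ and $a\ge2h$.

**Case 1: $d\ge3$, or $d=s=2$.** Integrating the derivative bounds of Lemma 1 gives
$$R_\theta(h)-R_\theta(0)\ge cha^{s-1},\qquad R_{\theta'}(h)-R_{\theta'}(0)\le Chb^{s-1}.$$
The left sides differ by at most $2\zeta h^d$, so $a^{s-1}\le C(b^{s-1}+\zeta h^{d-1})$. The claim follows because $(d-1)/(s-1)\ge2/s$.

**Case 2: $d\le2$ and $s\ge4$.** By Lemma 1, both revenue functions vary by at most $Ca^s$ on $[0,a]$. Since $1-x\ge1/2$ there, $|D_\theta-D_{\theta'}|\le C(\zeta h^d+a^s)$ on this interval. Applying (1) with gap $a/d$ gives
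$$a/2\le a-b\le Ca^{-d}(\zeta h^d+a^s).$$
As $s-d\ge2$, we have $Ca^{s-d}\le a/4$ for small $\eta$. Hence $a^{d+1}\le C\zeta h^d$, and the claim follows because $d/(d+1)\ge1/2\ge2/s$. $\square$

**Lemma 5** (One Distant Price Suffices). For a smooth family, there is a constant $y_0>0$ such that, whenever $0<dh\le y\le y_0$,
$$\|\theta-\theta'\|\le\frac{C}{h^{d-1}y}\max_{x\in\{0,h,\dots,(d-1)h,y\}}|D_\theta(x)-D_{\theta'}(x)|.$$

*Proof.* Let $q=D_\theta-D_{\theta'}$, let $e$ be the maximum above, and let $P$ be the polynomial of degree at most $d$ that interpolates $q$ at these points. Every Lagrange denominator is at least $h^{d-1}y/d$ in absolute value. So $|P|\le Ce/(h^{d-1}y)$ on $[0,y_0]$. By smoothness and the interpolation remainder formula, $|q-P|\le Cy_0^{d+1}\|\theta-\theta'\|$ there. Now (1) with gap $y_0/d$ gives
$$\|\theta-\theta'\|\le Cy_0^{-d}\frac e{h^{d-1}y}+Cy_0\|\theta-\theta'\|,$$
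with $C$ independent of $y_0$. Choose $y_0\le\min\{g_0,\bar x\}$ with $Cy_0\le1/2$. $\square$

**Proof of Theorem 3(a).** Run one $\mathrm{Phase}(h,h^{-2})$, then post the larger of its output and the current discount. By Lemmas 2 and 3, the regret is $O(h^{-2d-2}+Th^s)$. Take $h=T^{-1/(2d+2+s)}$. $\square$

**Proof of Theorem 3(b).** Algorithm 2 makes at most $(k+1)d+1$ markdowns. If step 1 decreases $k$, then $L_1\le e$, so the claimed bound changes only by a constant. It thus suffices to prove regret $O(B)$, where
$$B=Th^s=L_1h^{-2d}.$$
We have $L_{j+1}=e^{L_j}\ge2L_j$, $L_k=\ln T$, $L_{k+1}=T$ and $h\ge T^{-1/2}$. With $\eta$ fixed, we choose $\kappa\le1/(32d)$ small and $A\ge1$ large.

*Feasibility.* Since $u\le h+\kappa\eta$, for large $T$ the last exploration discount satisfies
$$y\le dh(1+2\ln T)+2du+\eta/8\le\eta/4. \tag{2}$$

*The spacing $u$.* If $\theta\in\Theta_\eta$, then $D_{\tilde\theta}$ and $D_\theta$ differ by at most $2\xi_1h^d$ at $0$ and $h$. Applying Lemma 4 in both directions, and taking $\kappa$ small, gives
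$$2du\le x^*+C\xi_1^{s/2}h,\qquad(x^*)^s\le C\xi_1^su^2. \tag{3}$$

*Wrong verdicts.* For $2\le j\le k+1$, let $E_j=\{|\hat x_{j-1}-x^*|>\eta/4\}$. For large $A$, Lemma 2 gives
$$\mathbb P(E_j)\le Ce^{-cA\eta^2L_{j-1}}\le CL_j^{-2s-2d}. \tag{4}$$

*Overshoot.* If $x^*\ge\eta/4$, then $V=0$ by (2). Otherwise a "far" verdict before phase $j$ implies $E_j$, and it leads to $g_j\le hL_j$. This includes $j=k+1$, because $hT\ge1$. The "near" phases add at most $2du$ to the discount. By (3),
$$V\le C\xi_1^{s/2}h+dh\sum_{j\ge2}L_j\mathbf 1_{E_j}.$$
Minkowski's inequality and (4) yield $(\mathbb EV^s)^{1/s}\le Ch(1+\sum_jL_j^{-1})\le Ch$.

*Exploration.* Phase 1 has length $O(B)$. A "far" phase $j\le k$ has length at most $CL_j^{1-2d}h^{-2d}$, and a "far" last phase has length at most $Ch^{-2}$. These lengths sum to $O(B)$.

A "near" phase has length at most $CL_j^{2d+1}u^{-2d}$ for $j\le k$, and at most $Ch^{-2}u^{-2d}$ for $j=k+1$. There are two cases.

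- If $x^*>\eta$, such a phase implies $E_j$, and its length is at most $CL_j^{2d+1}h^{-2d}$. By (4), the expected total length is $O(h^{-2d})$.
- If $x^*\le\eta$, note that $\sum_{j\le k}L_j^{2d+1}\le h^{-2}$ for large $T$. By (3) and $u\ge h$, these phases contribute at most $C\xi_1^su^{2-2d}h^{-2}\le C\xi_1^sh^{-2d}$ to $(x^*)^sN$.

*Exploitation.* Lemma 2 gives $\mathbb E|\hat x-x^*|^s\le Ch^s$. All three terms in Lemma 3 are therefore $O(B)$. $\square$

**Proof of Theorem 3(c).** Here $s=2$ and $d\ge2$. Take $\eta\le y_0$. The modified policy makes at most $kd+2$ markdowns. The new step takes $O(B)$ rounds and moves less than the phase it replaces. So we only need to show that $\mathbb E(\hat x-x^*)^2=O(h^2)$.

By (4), the event $E_{k+1}$ contributes $O(1/T)$. Outside it, the true parameter belongs to the set searched. The errors in the $d+1$ mean demands are at most $\xi h^d$, for some $\xi\ge\xi_1$ with bounded moments. Since $y\ge\max\{dh,g_{k+1}\}$, Lemma 5 gives
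$$\|\hat\theta-\theta\|\le C\xi h/g_{k+1}.$$
After "far", $g_{k+1}$ is a constant, and so $|\hat x-x^*|\le C\xi h$.

After "near", put $Q=R_{\hat\theta}-R_\theta$. We have $|Q(0)|,|Q(h)|\le2\xi h^d$, so $|Q'|\le4\xi h$ at some point of $[0,h]$. Smoothness gives $|Q''|\le C\xi h/u$. Using (3),
$$|R_{\hat\theta}'(x^*)|=|Q'(x^*)|\le4\xi h+C\xi h\,\frac{x^*+h}u\le C\xi^2h.$$
Both $x^*$ and $\hat x$ lie in $[0,\eta]$. Lemma 1, applied to $\hat\theta$, gives $|\hat x-x^*|\le C\xi^2h$. $\square$

# C Proofs of Lower Bounds

## C.1 Preliminaries

All our instances have independent standard Gaussian noise, which satisfies Assumption 1. Let $\mathcal H_t$ be generated by the policy's random seed and $Y_1,\dots,Y_t$. Note that $x_{t+1}$ is $\mathcal H_t$-measurable.

**Lemma 6** (Change of Measure). Let $\mathbb P,\mathbb P'$ correspond to demand functions $D,D'$. Let $\sigma\le T$ be a stopping time and $E\in\mathcal H_\sigma$. If $\sum_{t\le\sigma}(D-D')^2(x_t)\le I$ on $E$, then $\mathbb P(E)^2\le e^I\,\mathbb P'(E)$.

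*Proof.* Let $\Lambda_1$ and $\Lambda_2$ be the likelihood ratios at time $\sigma$ of $D$ and $2D-D'$ against $D'$. On $E$ we have $\Lambda_1^2\le e^I\Lambda_2$, and $\mathbb E'\Lambda_2=1$. Apply Cauchy–Schwarz to $\mathbb P(E)=\mathbb E'[\mathbf 1_E\Lambda_1]$. $\square$

**Lemma 7** (Towers). Given $C_2\ge1$ and $c_0,\epsilon>0$, there is $c>0$ with the following property. If $c_0\le K_1\le c\log^{(k)}T$ and $K_{j+1}\le e^{C_2K_j}$ for $j\geq1$, then $K_k\le\epsilon\ln T$.

*Proof.* We may assume $\epsilon\le1/(2C_2)$. Put $L_j=\log^{(k+1-j)}T$. For small $c\le\epsilon$, we have $L_1\ge c_0/c>\max\{1,2\ln(1/\epsilon)\}$, so $L_{j+1}=e^{L_j}$. If $K_j\le\epsilon L_j$, then $K_{j+1}\le e^{L_j/2}\le\epsilon L_{j+1}$. The claim follows by induction. $\square$

In C.2 and C.3, fix a policy with at most $M$ markdowns, and let $B$ be the larger of $1$ and its worst-case regret. We may assume $B\le T^{(d+2)/(d+3)}$, since all the claimed bounds are of smaller order. Define
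$$n=\lfloor T/2\rfloor,\qquad h=\sqrt{160B/T},\qquad\nu=\#\{t\le T:x_t\le h\}.$$
By monotonicity, $\nu$ is a stopping time.

## C.2 One-Dimensional Family

For $x\in[0,1]$, take
$$D_{a,\delta}(x)=a(1+x)+\delta x,\qquad a\in[1,3],\quad\delta\in[0,1].$$
Then $x^*=\delta/(2(a+\delta))\ge\delta/8$, and the loss at $x$ is $(a+\delta)(x-x^*)^2$. This family is $1$-dimensional and $2$-sensitive.

Let $\mathbb P_\delta$ be the law of the history when $a\sim N(2,1/n_0)$, with $n_0=4\ln T$. The event $a\notin[1,3]$ has probability at most $2T^{-2}$. The regret bound therefore implies
$$\mathbb P_0(\nu<n)\le\tfrac1{10},\qquad\mathbb E_\delta\,\nu\le257B/\delta^2\quad\text{for }16h\le\delta\le1. \tag{5}$$
Put $L=\lfloor\log_2(1/(16h))\rfloor=\Theta(\ln T)$, so that (5) applies to $\delta=2^{-\ell}$ for $0\le\ell\le L$. Define
$$G_t=1+\sum_{i<t}\sqrt i\,(x_{i+1}-x_i).$$

**Lemma 8** (Information Requires Movement). On $\mathcal H_t$, we have $d\mathbb P_\delta/d\mathbb P_0=\exp(\delta S_t-\delta^2J_t/2)$. Under $\mathbb P_0$, the increments of $S$ are conditionally centered Gaussian, with predictable variances $J_t-J_{t-1}$. Moreover, $J_t\le G_t^2$ for $t\le\nu$.

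*Proof.* Given the past, $Y_t$ is Gaussian under $\mathbb P_\delta$. Its mean is affine in $\delta$, and its variance does not depend on $\delta$. This gives the form of the ratio. Integrating out $a$ shows that the log-likelihood is, up to terms free of $\delta$,
$$-\tfrac12\min_a\Big\{n_0(a-2)^2+\sum_{i\le t}\big(Y_i-a(1+x_i)-\delta x_i\big)^2\Big\}.$$
Comparing coefficients of $\delta^2$ gives $J_t=\min_\alpha\{n_0\alpha^2+\sum_{i\le t}(x_i-\alpha(1+x_i))^2\}$. Taking $\alpha=x_t/(1+x_t)$, we get
$$\sqrt{J_t}\le\sqrt{n_0}\,x_t+\Big(\sum_{i\le t}(x_t-x_i)^2\Big)^{1/2}.$$
For $t\le\nu$, the first term is at most $\sqrt{n_0}\,h\le1$. The second is at most $G_t-1$, by writing $x_t-x_i$ as a sum of increments and using the triangle inequality. $\square$

**Proof of Theorem 2.** Let $m=M-1$, and let $c_1>0$ be a small constant fixed in Case 1.

**Case 1: $m\le c_1\ln T$.** We bound how much each markdown can increase $\log G_t$. Set $A=5000$, and define $r$, $\omega$ and the integer $b\ge1$ by
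$$mr=\min\{(m+1)(Am+1),\,L+1\},\qquad\omega=\frac{h\sqrt{Br}}m,\qquad b=\lceil\log_2(1+\omega)\rceil.$$
Let $\mathcal S$ consist of the integers $\ell\le L$ that lie in $[jb,\,jb+Am]$ for some $0\le j\le m$. Then $|\mathcal S|\le mr$.

*Step 1: information levels.* For $1\le j\le m+1$, let $\tau_j$ count the rounds $t\le\min\{n,\nu\}$ before the $j$-th markdown takes effect, and put $\tau_0=0$. These are stopping times. Let $w_j=x_{\tau_j+1}-x_{\tau_j}$ if $\tau_j<\min\{n,\nu\}$, and $w_j=0$ otherwise. Then $\sum_jw_j\le h$. Define $\ell_1=0$ and
$$\ell_{j+1}=\ell_j+\max\big\{b,\ \lceil\log_2(1+2^{-\ell_j}w_j\sqrt{\tau_j})\rceil\big\}.$$
The integers $\ell_j$ are strictly increasing, and $\ell_j$ is $\mathcal H_{\tau_{j-1}}$-measurable. By induction $G_{\tau_j}\le2^{\ell_j}$, so $J_{\tau_j}\le4^{\ell_j}$.

Optional stopping gives $\mathbb E_0[2^{-\ell_i}|S_{\tau_i}-S_{\tau_{i-1}}|]\le1$. Thus $W_j=2^{-\ell_j}|S_{\tau_j}|$ satisfies $\mathbb E_0W_j\le\sum_{i\le j}2^{i-j}\le2$.

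*Step 2: the policy cannot wait long at a level.* Put $\nu_j=\tau_j$ for $j\le m$, and $\nu_{m+1}=n\mathbf 1\{\nu\ge n\}$. Each $\nu_j$ is at most $\nu$ and is $\mathcal H_{\tau_j}$-measurable. For $j=m+1$, this holds because $\tau_{m+1}<\min\{n,\nu\}$ means that the last markdown lands in $[0,h]$, which forces $\nu=T$. Let
$$Z_j=\frac{\nu_je^{-W_j}}{B\,4^{\ell_j}}.$$
Fix $\ell\le L$ and $\delta=2^{-\ell}$. On $\{\ell_j=\ell\}$, the likelihood ratio at time $\tau_j$ is at least $e^{-W_j-1/2}$. These events are disjoint in $j$, so (5) gives
$$\mathbb E_0\sum_j\mathbf 1\{\ell_j=\ell\}Z_j\le\frac{e^{1/2}\,\mathbb E_\delta\nu}{B4^\ell}\le424.$$
By Markov's inequality, with $\mathbb P_0$-probability at least $0.7$,
$$\nu\ge n,\qquad\sum_{j:\,\ell_j\in\mathcal S}Z_j\le4240\,mr,\qquad\sum_jW_j\le40m. \tag{6}$$
Fix a history satisfying (6).

*Step 3: growth of the levels.* For $j\le m$,
$$2^{-\ell_j}w_j\sqrt{\tau_j}=\omega\cdot\frac{mw_j}h\cdot\sqrt{Z_j/r}\cdot e^{W_j/2}.$$
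Since $\log_2\max\{1,z\}\le z$ for $z\ge0$, we get
$$0\le\ell_{j+1}-\ell_j-b\le1+mw_j/h+Z_j/r+W_j.$$
If $\ell_1,\dots,\ell_j\in\mathcal S$, summing and using (6) gives $\ell_{j+1}\in[jb,\,jb+Am]$. By induction, one of the following holds.

- Some level exceeds $L$. The first such level is at most $mb+Am$, so $cT/B\le4^L\le4^{mb+Am}$.
- All $m+1$ levels lie in $\mathcal S$. Then $n=B4^{\ell_{m+1}}Z_{m+1}e^{W_{m+1}}\le B\,4^{mb+Am}\cdot Cm^2e^{40m}$.

In both cases $(T/B)^{1/(2m)}\le C_3(1+\omega)$ for an absolute constant $C_3$. Since $T/B\ge T^{1/4}$, a small $c_1$ makes the left side at least $2C_3$. Hence $\omega^2\ge c(T/B)^{1/m}$.

Substituting $\omega^2=160B^2r/(Tm^2)$ and $m^2/r=\Theta(m+m^3/\ln T)$ yields
$$B\ge c\,T^{\frac{m+1}{2m+1}}\big(m+m^3/\ln T\big)^{\frac m{2m+1}}.$$
The last exponent can be replaced by $1/2$, because $(2m^3)^{1/(4m+2)}$ is bounded. Thus $B\ge c\,\psi(T,M)$.

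**Case 2: $m>c_1\ln T$.** Now $\psi(T,M)=\Theta(\sqrt T\ln T)$. Let $L'=\lfloor L/2\rfloor$. For $1\le\ell\le L'$, let the stopping time $\sigma_\ell$ count the rounds $t\le\min\{n,\nu\}$ with $G_t\le2^\ell$.

For $\delta=2^{-\ell}$, the likelihood ratio $\Lambda$ at time $\sigma_\ell$ satisfies $\mathbb E_0\Lambda^{-1}\le e$, since $\delta^2J_{\sigma_\ell}\le1$. By Cauchy–Schwarz and (5),
$$\mathbb E_0\sqrt{\sigma_\ell}\le\sqrt{e\,\mathbb E_\delta\sigma_\ell}\le C2^\ell\sqrt B.$$
So some history has $\nu\ge n$ and $\sum_{\ell=1}^{L'}2^{-\ell}\sqrt{\sigma_\ell}\le CL'\sqrt B$. On it, $\sigma_{L'}\le CL^2B/h<n$, and hence $G_n>2^{L'}$.

Every increment $G_{i+1}-G_i$ that covers part of $[2^{\ell-1},2^\ell]$ has $i\le\sigma_\ell$. Therefore, by Cauchy–Schwarz,
$$h\ge x_n-x_1=\sum_{i<n}\frac{G_{i+1}-G_i}{\sqrt i}\ge\sum_{\ell=1}^{L'}\frac{2^{\ell-1}}{\sqrt{\sigma_\ell}}\ge\frac{cL'}{\sqrt B}.$$
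This is $B\ge c\sqrt T\ln T$. $\square$

## C.3 Higher-Dimensional Family

Fix $d\ge2$. For $x\in[0,1]$ and $\|\gamma\|_\infty\le\gamma^*$, let
$$D_{\beta,\gamma}(x)=1+x+\beta x^d+\sum_{i=0}^{d-1}\gamma_ix^i.$$
The family consists of *near* curves, with $\beta=0$ and $\gamma_1\ge\gamma_0$, and *far* curves, with $\beta\in[\beta_0,\beta_0+1]$. We choose the constant $\beta_0$ large and then $\gamma^*$ small. All curves are positive and decreasing in price.

A near curve has $R''\le-1$ and $R'(0)=\gamma_1-\gamma_0\ge0$. Its maximizer is thus a stationary point in $[0,\gamma_1-\gamma_0]$.

For a far curve, $R/\beta$ is close in $C^2$ to $f(x)=(1-x)x^d$. Hence $R$ has a unique nondegenerate maximizer $x^*\ge1/2$, and the loss at $x$ is at least $c(x-x^*)^2$. At $\gamma=0$, the first-order condition gives $f'(x^*)=2x^*/\beta>0$. By continuity, for small $\gamma^*$,
$$\partial x^*/\partial\beta=-f'(x^*)/R''(x^*)\ge c. \tag{7}$$

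The map $x^*$ is Lipschitz on each of the two separated pieces, so Assumptions 2 and 3 hold with $s=2$. Lagrange interpolation gives (1). A near and a far curve can differ by $\beta_0\prod_{i=1}^d(x-y_i)$ for any small $y_1,\dots,y_d$, so the dimension is exactly $d$.

We use two priors.

- Under $\mathbb P_0$, $\beta=0$ and $\gamma$ is uniform on the box $Q_0=[-h^d/4,0]\times\prod_{i=1}^{d-1}[0,h^{d-i}/4]$.
- Under $\mathbb P_1$, $\beta=\beta_0$ and $\gamma$ is uniform on $Q_1=\prod_{i=0}^{d-1}[-C_*h^{d-i},C_*h^{d-i}]$, where $C_*=1+2^d\beta_0$.

For large $T$, both priors are supported on the family. On $Q_0$ we have $x^*\le h/2$, so each round with $x_t>h$ loses at least $h^2/8$. Under a far curve, each round with $x_t\le h$ loses a constant. Thus
$$\mathbb P_{0,\gamma}(\nu<n)\le\tfrac1{10}\ \text{ for }\gamma\in Q_0,\qquad\mathbb E_{\beta,\gamma}\,\nu\le C_0B\ \text{ for far curves}. \tag{8}$$

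The key fact is that a stretch with only $d$ prices, however long, adds essentially no evidence against $\mathbb P_1$.

**Lemma 9** ($d$ Prices Are Uninformative). Let $t\ge0$ be deterministic, and let $\sigma\in[t,T]$ be a stopping time. Suppose that on $E\in\mathcal H_\sigma$ we have $\sigma\le\nu$, and rounds $t+1,\dots,\sigma$ use at most $d$ distinct discounts. If $I=th^{2d}$ and $\alpha=\mathbb P_0(E)>0$, then
$$\mathbb P_1(E)\ge c\,\alpha\exp\big(-CI-C\sqrt I/\alpha\big).$$

*Proof.* For a stopped history $H\in E$, list those discounts as $y_1,\dots,y_d\in[0,h]$, padding with zeros. Put $q_H(x)=\beta_0\prod_i(x-y_i)$. Its coefficient of $x^l$ is at most $2^d\beta_0h^{d-l}$ in absolute value. So adding $q_H$ translates $Q_0$ into $Q_1$ and changes $\beta$ from $0$ to $\beta_0$.

The volume ratio of the two boxes is a constant. Hence the $\mathbb P_1$-likelihood of $H$ is at least $c$ times the average, over $\gamma\in Q_0$, of its likelihood under $D_{0,\gamma}+q_H$. This holds for each $H$ separately, so the dependence of $q_H$ on $H$ is harmless.

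Let $\varepsilon_i=Y_i-D_{0,\gamma}(x_i)$. Since $q_H(x_i)=0$ for $t<i\le\sigma$, integrating over $H$ gives
$$\mathbb P_1(E)\ge c\,\mathbb E_0\Big[\mathbf 1_E\exp\sum_{i\le t}\big(q_H(x_i)\varepsilon_i-\tfrac12q_H(x_i)^2\big)\Big].$$
On $E$, the exponent is at least $-CI-W$, where
$$W=C\sum_{l=0}^dh^{d-l}\Big|\sum_{i\le t}x_i^l\,\mathbf 1\{x_i\le h\}\,\varepsilon_i\Big|.$$
The inner sums are martingales with second moments at most $th^{2l}$, so $\mathbb E_0W\le C\sqrt I$. Conditional on $E$, Jensen's inequality gives $\mathbb E_0[\mathbf 1_Ee^{-W}]\ge\alpha e^{-\mathbb E_0W/\alpha}$. $\square$

**Proof of Theorem 4.** Let $k=\lfloor(M-2)/d\rfloor\ge0$, so that $M\le(k+1)d+1$. Put
$$K=Bh^{2d}=160^dB^{d+1}/T^d.$$

*Step 1: $K\ge c_0$ for a constant $c_0>0$.* Take $t=\lceil10C_0B\rceil\le n$. By (8), the event $\{\nu\ge t\}$ has probability at least $0.9$ under $D_{0,0}$ and at most $0.1$ under $D_{\beta_0,0}$. Lemma 6 gives $0.81\le0.1\,e^{CK}$.

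*Step 2: time windows.* For a large constant $C_1$, define
$$t_0=0,\qquad K_j=t_jh^{2d},\qquad t_{j+1}=\big\lceil Be^{C_1(1+K_j)}\big\rceil.$$
By Step 1, $K_{j+1}\ge4(1+K_j)$, so $2^j\le\sqrt{1+K_j}$ for all $j\geq0$. Also $K\le K_1\le2e^{C_1}K$, and $K_{j+1}\le e^{C_2K_j}$ for $j\ge1$, with $C_2$ depending on $C_1$.

If $k\ge1$, the theorem asserts that $K\ge c\log^{(k)}T$. Suppose otherwise. By Lemma 7, taking $c$ small ensures $K_k\le\epsilon\ln T$, for any constant $\epsilon$ that we choose after $C_1$. If $k=0$, then $K_k=0$. In either case, $t_{k+1}\le n$ for small $\epsilon$ and large $T$.

*Step 3: each window consumes $d$ markdowns.* For $0\le j\le k$, let $E_j$ be the event that $\nu\ge t_{j+1}$ and the window $(t_j,t_{j+1}]$ uses at most $d$ distinct discounts. By (8),
$$\mathbb P_1(E_j)\le C_0e^{-C_1(1+K_j)}.$$
If $\mathbb P_0(E_j)\ge2^{-j}/10$, then Lemma 9 gives $\mathbb P_1(E_j)\ge ce^{-C(1+K_j)}$, with $c,C$ independent of $C_1$. This is impossible for large $C_1$. So with $\mathbb P_0$-probability at least $0.7$, we have $\nu\ge n$ and each of the $k+1$ windows uses more than $d$ distinct discounts.

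Let $\sigma$ be the last round up to $t_{k+1}$ such that $(t_k,\sigma]$ uses at most $d$ distinct discounts. This is a stopping time. Let $E\in\mathcal H_\sigma$ be the event that $x_{\sigma+1}\le h$ and $x_1,\dots,x_{\sigma+1}$ contains at least $(k+1)d\ge M-1$ markdowns. Then $\mathbb P_0(E)\ge0.7$, and Lemma 9 gives
$$\mathbb P_1(E)\ge p:=ce^{-CK_k}.$$
Choose $\theta=(\beta_0,\gamma)$ with $\gamma\in Q_1$ and $\mathbb P_\theta(E)\ge p$.

*Step 4: the last markdown is inaccurate.* Put $t^*=\lceil4C_0B/p\rceil$, which is at most $n$ for small $\epsilon$. Let $F\in\mathcal H_\nu$ be the event that $\nu\le t^*$ and $x_1,\dots,x_\nu$ contains at least $M-1$ markdowns. By (8), $\mathbb P_\theta(F)\ge3p/4$. On $F$, the discount $x_{\nu+1}$ is final, and it is posted for at least $T/2$ rounds.

Let $\delta^2=\min\{1,1/(t^*h^{2d})\}\ge cp/K$ and $\theta'=(\beta_0+\delta,\gamma)$. By (7), the two optimal discounts differ by at least $c\delta$. Let $F'\subseteq F$ be the event that $x_{\nu+1}$ is closer to $x^*(\theta)$ than to $x^*(\theta')$.

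If $\mathbb P_\theta(F\setminus F')\ge p/4$, the regret under $\theta$ is at least $cp\delta^2T$. Otherwise $\mathbb P_\theta(F')\ge p/2$, and Lemma 6 with $I=1$ gives $\mathbb P_{\theta'}(F')\ge p^2/(4e)$. The regret under $\theta'$ is then at least $cp^2\delta^2T$. In both cases,
$$BK\ge cp^3T. \tag{9}$$

For $k=0$, $p$ is a constant, and (9) reads $B^{d+2}\ge cT^{d+1}$, as claimed. For $k\ge1$, the left side of (9) is at most $T^{(d+2)/(d+3)}\ln T$, while the right side is at least $cT^{1-3C\epsilon}$. For small $\epsilon$ and large $T$, this is a contradiction. $\square$

## C.4 General Sensitivity

**Proof of Theorem 5.** On $[0,1/2]$, let $R_0(x)=1-x^s$. Choose an infinitely differentiable $R_1$ that equals $R_0+x^d$ near $0$ and exceeds $R_0$ on $(0,1/2]$. We also require that its unique maximizer be $1/4$, with $R_1(x)=2-(x-1/4)^s$ nearby. The two demand functions satisfy $cx^d\le D_1-D_0\le Cx^d$, so they form a $d$-dimensional, $s$-sensitive family.

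Let $B$ be the larger of $1$ and the policy's worst-case regret. Put $h=(B/T)^{1/s}$ and $K=Bh^{2d}$, so that
$$B=T^{2d/(2d+s)}K^{s/(2d+s)}.$$
Suppose that $K\le c\log^{(M)}T$ for a small $c$. For a suitable $t=\lceil CB\rceil\le T/2$, the regret bound gives
$$\mathbb P_1(x_t>1/8)\ge3/4,\qquad\mathbb P_0(x_t>\lambda h)\le2\lambda^{-2}\quad(\lambda\ge1).$$
The event $\{x_t>20h\}$ is determined by at most $t$ observations at discounts up to $20h$. Lemma 6 gives $9/16\le e^{CK}/200$, so $K\ge c_0$ for a constant $c_0>0$.

Define the increasing sequence $\lambda_0=0$, $\lambda_j=10\cdot2^j\exp(C_1K\lambda_{j-1}^{2d})$, with $C_1$ large. Let $y_1<y_2<\cdots$ be the at most $M+1$ distinct discounts used by round $t$. Let $E_j$ be the event that $j$ is the first index with $y_j>\lambda_jh$. This event is determined by at most $t$ observations at discounts up to $\lambda_{j-1}h$. By Lemma 6,
$$\mathbb P_1(E_j)^2\le2\lambda_j^{-2}\exp\big(CK\lambda_{j-1}^{2d}\big)\le4^{-j}/50.$$
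Hence $\sum_j\mathbb P_1(E_j)<3/4$, which forces $\lambda_{M+1}h\ge1/8$.

Put $K_j=K\lambda_j^{2d}$. We have just shown that
$$K_{M+1}\ge8^{-2d}B=\Omega\big(T^{2d/(2d+s)}\big).$$
On the other hand, $K_1=20^{2d}K$, and $\lambda_{j+1}\le2\lambda_je^{C_1K_j}$ gives $K_{j+1}\le e^{C_2K_j}$ for $j\ge1$. For any fixed $\epsilon>0$ and small enough $c$, Lemma 7 yields $K_{M+1}\le T^{C_2\epsilon}$. Taking $C_2\epsilon<2d/(2d+s)$ gives a contradiction. $\square$
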